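# When Does a Clock Help? The Cost of Stationary Policies in Value-Based Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive imitation learning can match an expert's return when the learner represents only the expert's value function. Viano et al. (2026) gave two algorithms for this setting. OVI is oracle-efficient but outputs a nonstationary policy. Q-OVI outputs a stationary policy but enumerates the value class and succeeds only in expectation. They asked whether a stationary policy can be computed efficiently.

We show that it cannot in the oracle model, and we determine the cost. With $A$ actions and effective horizon $H$, a learner that accesses the class through an optimization oracle needs cost $\exp(\Omega(\sqrt{H\log A}))$ to output a stationary policy with small constant expected suboptimality. This holds even if the oracle accepts arbitrary objectives, the policy may call it at test time, and the expert is deterministic and nearly optimal. A new algorithm matches the exponent up to logarithmic factors in the same model. If the stationary policy must succeed with high probability, the obstacle becomes statistical: $A^{\widetilde\Theta(H)}$ samples are necessary and sufficient, even with unlimited computation. OVI has polynomial cost on all of these instances.

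## 1 Introduction

Imitation learning (IL) is often used to train a model that is too small to represent its teacher. Viano et al. (2026) showed that such a model can still match the expert's return. It suffices that its value class $\mathcal Q$ contains the expert's value function $Q^{\pi_E}$, and that it can query the expert along its own trajectories.

Their two algorithms make different compromises. OVI accesses $\mathcal Q$ only through a linear maximization oracle, but it trains one decision rule per time step, so the deployed policy needs a *clock*. Q-OVI can return a *stationary* policy, but it keeps a weight for every function in $\mathcal Q$, and it returns a random iterate that is good only on average. Their Section 3.1 leaves open whether an efficient algorithm can return a stationary policy.

A positive answer looks plausible. In policy-based IL, the layer-wise Forward algorithm (Ross and Bagnell, 2010) was soon followed by the stationary DAgger (Ross et al., 2011). A stationary approximation of OVI works well in experiments. Representation is no obstacle either, since the greedy policy for $Q^{\pi_E}$ is stationary and at least as good as the expert. We show that the answer is nevertheless negative.

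> *Under value realizability alone, removing the clock has superpolynomial cost, even when the environment, the expert and the value class are all stationary.*

We make three contributions.

**Stationary policies rule out oracle efficiency (Section 3.1).** Every oracle learner needs cost $\exp(\Omega(\sqrt{H\log A}))$ to reach expected suboptimality $1/40$ with a stationary policy (Theorem 3.1). The bound is unconditional and holds already for two actions.

**The square root is the correct exponent (Section 3.2).** Nested exponential weights, implemented with oracle calls, achieves cost $\exp(\widetilde O(\sqrt{H\log A}))$ on every realizable instance (Theorem 3.2).

**High-probability guarantees need exponentially many samples (Section 4).** Even a learner that knows a class of size at most $(AH)^4$ and has unlimited computation needs $A^{\Omega(H)}$ samples (Theorem 4.1). Uniformly random exploration nearly matches this bound (Proposition 4.1).

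## 2 Problem Setting: Stationary Value-Based Imitation Learning

### 2.1 Imitation Learning

**Discounted MDPs.** We use the discounted setting in which Viano et al. analyze stationary policies. The MDP has a finite state space $\mathcal X$, an action space $\mathcal A$ of size $A\ge2$, rewards $r(x,a)\in[0,1]$, and discount factor $\gamma$. The effective horizon is $H=1/(1-\gamma)\ge2$, and the normalized return is $J^\pi=(1-\gamma)\mathbb E^\pi\sum_{h\ge0}\gamma^h r(x_h,a_h)$.

A stationary policy is any map $\pi:\mathcal X\to\Delta(\mathcal A)$, and the expert $\pi_E$ is stationary. Write $Q(x,\pi)=\sum_a\pi(a\mid x)Q(x,a)$. The performance difference lemma (Kakade and Langford, 2002) states that

$$
J^{\pi_E}-J^\pi=\mathcal L(\pi,Q^{\pi_E}),\qquad 
\mathcal L(\pi,Q):=(1-\gamma)\,\mathbb E^\pi\sum_{h\ge0}\gamma^h\big[Q(x_h,\pi_E)-Q(x_h,a_h)\big].\tag{1}
$$

**Assumption 2.1** ($Q^{\pi_E}$-realizability). *The finite class $\mathcal Q\subseteq[0,H]^{\mathcal X\times\mathcal A}$ contains $Q^{\pi_E}$, and $|\mathcal Q|\ge2$.*

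An *instance* consists of an MDP, an expert and a class satisfying this assumption.

**Interaction.** The learner knows $\mathcal X$, $\mathcal A$, $\gamma$ and an upper bound on $|\mathcal Q|$. It never observes rewards. One *sample* is any of the following:

- a draw from the initial distribution;
- a transition from a previously visited state under a chosen action;
- an expert action at a previously visited state.

The lower bounds therefore allow resets and following the expert during training. The upper bounds use only ordinary rollouts.

### 2.2 Oracle Access

**Definition 2.1** (Oracle learner). *An oracle learner accesses $\mathcal Q$ only through calls of the following form. It names a set $\mathcal S\subseteq\mathcal X$ and an arbitrary objective $\Phi:\mathbb R^{\mathcal S\times\mathcal A}\to\mathbb R\cup\{-\infty\}$. The oracle returns, in full, a function $Q\in\mathcal Q$ maximizing $\Phi(Q|_{\mathcal S})$. Ties are broken by a fixed order that is part of the instance.*

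*A call costs $1+|\mathcal S|$, a sample costs $1$, and other computation is free. The output is a randomized program that maps a state to an action, keeps no memory between inputs, and may call the oracle. The learner has cost $n$ if training costs at most $n$ and each run of the program costs at most $n$.*

Linear maximization is the case of linear $\Phi$. Regression and constrained optimization are also covered.

**Known guarantees.** Q-OVI achieves $\mathbb E[J^{\pi_E}-J^{\pi_{\rm out}}]\le\varepsilon$ with a stationary policy after $O(H^2\log|\mathcal Q|/\varepsilon^2)$ expert queries. It reads the whole class.

OVI is episodic, but it applies here after truncation at $H_0=\lceil H\log(2/\varepsilon)\rceil$. Use reward $(1-\gamma)\gamma^{h-1}r$ at stages $h<H_0$ and $(1-\gamma)\gamma^{h-1}Q^{\pi_E}$ at stage $h=H_0$. The expert's stage-$h$ value is then $(1-\gamma)\gamma^{h-1}Q^{\pi_E}$, and every return changes by at most $\varepsilon/2$, with the expert's unchanged. By Theorem 3.1 of Viano et al., OVI returns a nonstationary policy with suboptimality at most $\varepsilon$ with probability $1-\delta$, at cost $\mathrm{poly}(H,\log A,\log(|\mathcal Q|/\delta),1/\varepsilon)$.

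## 3 Stationary Policies Rule Out Oracle Efficiency

### 3.1 A Lower Bound Against Every Oracle Learner

**Theorem 3.1** (Oracle lower bound). *There is an absolute constant $H_1$ such that the following holds for all $H\ge H_1$, $2\le A\le e^{\sqrt H}$ and $\alpha\in[H^{-1/4},1/100]$. For every oracle learner of cost at most*

$$\exp\Big(\tfrac18\sqrt{\alpha H\log A}\Big),$$

*there is an instance with i) $\log|\mathcal Q|\le H\log A$, ii) $\log|\mathcal X|\le\mathrm{poly}(H)$, and iii) a deterministic expert satisfying $J^{\pi_E}\ge\max_\pi J^\pi-\alpha$, on which*

$$\mathbb E\big[J^{\pi_E}-J^{\pi_{\rm out}}\big]>1/40 .$$

Because the bound is in expectation, it also covers mixtures that draw a stationary policy at the start of each episode.

The hard environment first examines the learner and then teaches it. There are $2^D$ topics, each with a secret answer key of length $k$. An episode starts with $D$ exams, which run a binary search for a topic the learner does not know. The expert's labels are uninformative during the exams. For the rest of the episode, the expert demonstrates the key of the last failed topic.

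A policy with a clock can keep its exam answers fixed and learn the lesson that follows. A stationary policy cannot tell exams from lessons. Once it learns a lesson, it passes the corresponding exam and is sent to a new lesson. The class $\mathcal Q$ does encode the keys, but the oracle can answer each query with a function that reveals only keys already taught. Guessing a key takes $A^{\Omega(k)}$ attempts, and attending all lessons takes $2^D$ episodes. Balancing these under $kD\lesssim H$ gives the exponent.

### 3.2 A Matching Algorithm

**Algorithm design.** We split the horizon into $B$ blocks of length $L$. Uniform exploration covers one block at price $A^L$. We then commit to the values of a random $Q$ on that block and leave its other values undecided. Each block gets its own online learner, and later blocks run on faster time scales. This costs a polynomial factor per block, while the factor $A^L$ does not compound across blocks.

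For $w\in\Delta(\mathcal Q)$, let $\pi_w$ be the following stationary policy. At every step it draws fresh $Q_1,\dots,Q_K\sim w$ and plays the first maximizer of $\sum_iQ_i(x,\cdot)$. The parameters $K,L,B,R,m,\eta,K'$ are set in Appendix C.2, and $T=BL$.

**Algorithm 1:** $\mathrm{Solve}(j,w,\mathcal S)$

1. If $j=B$, collect $m$ expert-labeled rollouts of $\pi_w$ of length $T$. Return the function $f$ that maps $Q$ to the empirical mean of $(1-\gamma)\sum_{h<T}\gamma^h[Q(x_h,a^E_h)-Q(x_h,a_h)]$.
2. Otherwise, collect $m$ rollouts $(x_0,\dots,x_{(j+1)L-1})$ that follow $\pi_w$ for $jL$ actions and then act uniformly. Add their states to $\mathcal S$ to form $\mathcal S'$.
3. For $\ell=1,\dots,R$:
   - Let $w_\ell$ be the law of the following $Q'$. Draw $Q\sim w$ and an independent standard Gumbel variable $\xi(q)$ for each table $q$ of values on $\mathcal S'$. Then call the oracle for
   $$Q'\in\arg\max\Big\{\eta\textstyle\sum_{i<\ell}f_i(\tilde Q)+\xi(\tilde Q|_{\mathcal S'})\;:\;\tilde Q\in\mathcal Q,\ \tilde Q|_{\mathcal S}=Q|_{\mathcal S}\Big\}.$$
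   - Set $f_\ell=\mathrm{Solve}(j+1,w_\ell,\mathcal S')$.
4. Return $\frac1R\sum_\ell f_\ell$.

The learner calls $\mathrm{Solve}(0,w,\emptyset)$, where $w$ is a point mass on any oracle answer. It then picks a uniformly random leaf of the recursion and draws $K'$ functions from that leaf's distribution. It outputs $\pi_{\hat w}$, where $\hat w$ is their empirical distribution.

**Theorem 3.2** (Oracle upper bound). *Let Assumption 2.1 hold, $\log A\le H$ and $\varepsilon\in(0,1/2]$. The learner above satisfies $\mathbb E[J^{\pi_E}-J^{\pi_{\rm out}}]\le\varepsilon$ at cost*

$$\exp\Big(O\Big(\sqrt{H\log A}\;\log^{3/2}\frac{H\log|\mathcal Q|}{\varepsilon}\Big)\Big).$$

*Its output makes no oracle calls.*

At $\alpha=1/100$, Theorem 3.1 is therefore tight up to a factor $O(\log^{3/2}H)$ in the exponent. The algorithm uses nonlinear objectives and is not meant to be practical.

## 4 High-Probability Guarantees Require Exponentially Many Samples

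OVI succeeds with high probability, whereas the stationary version of Q-OVI succeeds in expectation. The next result shows that no amount of computation closes this gap.

**Theorem 4.1** (Sample lower bound). *There are absolute constants $c,C>0$ with the following property. Let $A\ge2$ and $b\ge1$ be integers, let $k$ be a positive multiple of $2b$, let $H\ge Ck$, and let $1\le n\le A^{k/16}/16$. There is a class $\mathcal Q$ with $|\mathcal Q|\le(2kA)^{4b}$ such that every learner that knows $\mathcal Q$, takes at most $n$ samples and outputs a stationary policy satisfies*

$$\mathbb P\Big[J^{\pi_E}-J^{\pi_{\rm out}}\ge c\sqrt{b/k}\Big]\ge\tfrac12\,11^{-b}$$

*on some instance with this class and a deterministic expert.*

Three choices of parameters are informative.

- With $b=1$ and $k=\Theta(H)$, we get $A^{\Omega(H)}$ samples at constant $\delta$, with $\varepsilon=\Theta(H^{-1/2})$ and $|\mathcal Q|\le(AH)^4$.
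- With $b=k/2=\Theta(H)$, we get $A^{\Omega(H)}$ samples at constant $\varepsilon$, with $\log(1/\delta)=O(H)$ and $\log|\mathcal Q|=O(H\log(AH))$.
- With $k$ constant, $H$, $\varepsilon$ and $\delta$ are all constant. Stationary policies then need $\Omega(A^{k/16})$ samples, while OVI needs $\mathrm{polylog}(A)$.

In particular, no stationary approximation of OVI can inherit its guarantee.

In the construction, every $Q\in\mathcal Q$ is consistent with everything the learner sees. The environment estimates the learner's behavior $p$ early in the episode, and the expert then plays approximately $F(p)$ for a hidden map $F$. To be safe for most $Q$, the learner must find an approximate fixed point of $F$. This requires following an exponentially long path.

**Proposition 4.1** (Sample upper bound). *Let Assumption 2.1 hold and $\varepsilon,\delta\in(0,1/2]$. A learner that knows $\mathcal Q$ can output a stationary policy with $J^{\pi_E}-J^{\pi_{\rm out}}\le\varepsilon$ with probability $1-\delta$, using $A^{O(H\log(H/\varepsilon))}\log(|\mathcal Q|/\delta)$ samples.*

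| Output policy | Guarantee | Samples, class known | Cost, oracle access |
|---|---|---|---|
| Nonstationary | High probability | Polynomial (OVI) | Polynomial (OVI) |
| Stationary | In expectation | Polynomial (Q-OVI) | $\exp(\widetilde\Theta(\sqrt{H\log A}))$ (Thms. 3.1, 3.2) |
| Stationary | High probability | $A^{\widetilde\Theta(H)}$ (Thm. 4.1, Prop. 4.1) | $A^{\Omega(H)}$ (Thm. 4.1) |

*Table 1: Worst-case complexity when $\log|\mathcal Q|$, $1/\varepsilon$ and $\log(1/\delta)$ may be polynomial in $H$, and $\log A\le\sqrt H$.*

## 5 Conclusion

Is the layer-wise structure of OVI needed? In the worst case, its dependence on time cannot be removed. Without it, oracle efficiency is lost, and so is sample efficiency if we ask for high probability.

Two questions remain open. First, our experts are suboptimal, although only by $H^{-1/4}$ in one regime of Theorem 3.1. Suboptimality is necessary for the constant-$\delta$ case of Theorem 4.1, because for an optimal expert Markov's inequality applies to Q-OVI. We do not know whether it is necessary for Theorem 3.1. Second, our lower bound covers the linear oracle, but the matching algorithm needs the general one. With the linear oracle alone, the cost could be larger still.

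## References

- Anagnostides, Chauhan, Panageas, Sandholm, Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
- Babichenko. Query complexity of approximate Nash equilibria. *JACM*, 2016.
- Cesa-Bianchi, Lugosi. *Prediction, Learning, and Games*. 2006.
- Dagan, Daskalakis, Fishelson, Golowich. From external to swap regret 2.0. *STOC*, 2024.
- Daskalakis, Golowich, Zhang. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.
- Farina, Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.
- Foster, Krishnamurthy, Simchi-Levi, Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- Garg et al. IQ-Learn: Inverse soft-Q learning for imitation. *NeurIPS*, 2021.
- Hazan, Koren. The computational power of optimization in online learning. *STOC*, 2016.
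- Hirsch, Papadimitriou, Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- Kakade, Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Kozachinskiy, Steifer. Simple online learning with consistent oracle. *COLT*, 2024.
- Li, Zhang. On efficient online imitation learning via classification. *NeurIPS*, 2022.
- Lin, Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proc. AMS*, 1985.
- Peng, Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
- Ross, Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- Ross, Gordon, Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
- Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
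- Viano, Moulin, Huang, Cevher, Amortila, Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.
- Woodworth, Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Additional Related Work

**Lower bounds in imitation learning.** The lower bounds of Viano et al. concern offline learning and reward realizability, so they do not apply to interactive learning under Assumption 2.1. The closest computational result in IL is due to Li and Zhang (2022), who study policy-based IL without realizability. They give oracle-efficient algorithms when a separator set is known, and they show that dynamic regret minimization in their framework is PPAD-hard. Our bounds are unconditional, concern the return itself, and allow arbitrary stationary policies.

**Oracle complexity of online learning.** Hazan and Koren (2016) show that an optimization oracle does not make online learning efficient. Kozachinskiy and Steifer (2024) prove a lower bound for consistency oracles. The idea of an oracle that returns uninformative hypotheses comes from this literature. Those results do not imply ours, because our adversary is one fixed MDP that forgets everything between episodes, and OVI solves it efficiently.

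Our step-by-step revelation arguments follow a standard pattern from optimization lower bounds (e.g., Woodworth and Srebro, 2016). Algorithm 1 borrows hierarchical aggregation of experts (see Cesa-Bianchi and Lugosi, 2006) and the nested time scales of Dagan et al. (2024) and Peng and Rubinstein (2024).

**Fixed points.** The map in Theorem 4.1 is a variant of the path-following construction of Hirsch et al. (1989). That construction was extended to randomized algorithms by Babichenko (2016) and combined with codes by Rubinstein (2016). Moving points along a curve to avoid fixed points also appears in Lin and Sternfeld (1985). We prove the version we need and claim no novelty for fixed-point hardness itself.

Related separations are known in other models. Stationary equilibria of stochastic games are harder to compute than nonstationary ones (Daskalakis et al., 2023). In performative prediction, a single stable model is hard to find (Anagnostides et al., 2026), while stable mixtures are easy (Farina and Perdomo, 2026).

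## B Technical Tools

### B.1 Standard Facts

We use Hoeffding's inequality and the following facts.

**(F1)** If two policies coincide from step $t$ on, their trajectory laws are within total variation $\sum_{h<t}\mathbb E^\pi\,\mathrm{TV}(\pi(\cdot\mid x_h),\pi'(\cdot\mid x_h))$. This follows by coupling the actions step by step.

**(F2)** Consider exponential weights over at most $N$ experts, for $R$ rounds, with gains in $[-H,H]$ and $\eta=\sqrt{2\log N/R}/H$. Its regret is at most $H\sqrt{2R\log N}$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

**(F3)** For independent standard Gumbel variables $\xi_i$, the index $i$ maximizes $z_i+\xi_i$ with probability proportional to $e^{z_i}$.

### B.2 Hiding the Clock

A *system* has a finite set $\mathcal O$ of prompts and a finite set of memories, identified with $\mathbb Z_S$. It has an initial law and an action-dependent transition kernel on pairs $(o,s)$, and it specifies an expert action $a_E(o,s)$. Unreachable pairs may be treated arbitrarily.

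A *test* is a function $g:\mathcal O\times\mathcal A\to[-1,1]$. A *reactive policy* is a map $p:\mathcal O\to\Delta(\mathcal A)$. Define

$$\mathrm{Gap}(p,g)=\frac{1-\gamma}4\,\mathbb E^p\sum_{h\ge0}\gamma^h\big[g(o_h,a_E(o_h,s_h))-g(o_h,a_h)\big].$$

We turn a system into an MDP by masking its memory. Take $\mathcal X=\mathcal O\times[Z]\times\mathbb Z_S$ and fix a *pad* $\kappa:[Z]\to\mathbb Z_S$. Whenever the system enters $(o,s)$, the MDP draws a fresh uniform $z\in[Z]$ and enters $(o,z,s+\kappa(z))$. The state determines $(o,s)$, so this is a fully observed MDP with a deterministic stationary expert.

Randomly hiding latent states is a familiar device (e.g., Foster et al., 2022). So is defining rewards from values, as in the next lemma (e.g., Garg et al., 2021).

**Lemma B.1** (Every test is realizable). *For every test $g$, there is a reward function with values in $[0,1]$ for which $Q^{\pi_E}$ equals $Q_g((o,z,y),a):=H/2+g(o,a)/4$.*

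**Proof.** Set $r(x,a)=Q_g(x,a)-\gamma\,\mathbb E[Q_g(x',\pi_E)\mid x,a]$. This lies within $(1+\gamma)/4$ of $1/2$. The function $Q_g$ solves the expert's Bellman equation, whose solution is unique. ∎

The dynamics and the expert do not depend on $g$. For a stationary policy $\pi$, let $\bar\pi(a\mid o)$ be the average of $\pi(a\mid o,z,y)$ over uniform $(z,y)$.

**Lemma B.2** (Masking). *Fix $n$ and $\zeta\in(0,1)$. There is a $Z$, polynomial in $n,A,H,1/\zeta$ and $\log(|\mathcal O|S)$, with the following property. Let $\kappa$ be uniformly random. Consider a learner that takes at most $n$ samples and whose other information is independent of $\kappa$. With probability at least $1-\zeta$, its stationary output $\pi$ satisfies*

$$|\mathcal L(\pi,Q_g)-\mathrm{Gap}(\bar\pi,g)|\le\zeta\quad\text{for all tests } g.$$

**Proof.** Because $z$ is fresh at every step, the process $(o_h,s_h,a_h)$ under $\pi$ is the one generated in the system by

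$$p_\kappa(a\mid o,s)=\frac1Z\sum_z\pi(a\mid o,z,s+\kappa(z)).$$

Condition on everything except the values $\kappa(z)$ for those $z$ that never appeared in training. This fixes $\pi$, and the remaining values are independent and uniform. At most $n$ values of $z$ appeared. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$,

$$\max_{o,s,a}|p_\kappa(a\mid o,s)-\bar\pi(a\mid o)|\le\theta:=\frac nZ+\sqrt{\frac{\log(2|\mathcal O|SA/\zeta)}{2Z}} .$$

By (F1), the two laws of $(o_h,s_h,a_h)$ are within total variation $(h+1)A\theta/2$. Each bracket in the definition of $\mathrm{Gap}$ lies in $[-2,2]$. The error is therefore at most $(1-\gamma)\sum_h\gamma^h(h+1)A\theta/2=HA\theta/2$. Choose $Z$ to make this at most $\zeta$. ∎

## C Proofs from Section 3

### C.1 Proof of Theorem 3.1 (Oracle Lower Bound)

Let $n$ be the learner's cost, and set

$$D=\Big\lfloor\tfrac14\sqrt{\alpha H\log A}\Big\rfloor,\qquad k=\lceil 9D/\log A\rceil,\qquad M=2^D .$$

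The assumptions give $D/\log A=\Omega(H^{1/8})$, $D\le H$ and $n\le e^{(D+1)/2}$. For large $H$, it follows that $k\le10D/\log A$ and

$$kD\le\alpha H,\qquad De^{-k/32}=o(1),\qquad (k+1)(n+1)<M/2.\tag{2}$$

Here and below, $o(1)$ is uniform in $A$ and $\alpha$ as $H\to\infty$.

**The system.** Each topic $t\in[M]$ has an independent uniform *key* $\omega_t\in\mathcal A^k$. It also has a *token* $\tau_t$, and the tokens are drawn uniformly without replacement from $[M^3]$. The prompts are $\mathcal O=[M^3]\times[k]$. An episode starts at position $u=0$ and has two phases.

1. *Exams.* For $\ell=D-1,\dots,0$, the system examines topic $t=u+2^\ell$ by showing $(\tau_t,1),\dots,(\tau_t,k)$. The exam is passed if at least $3k/4$ of the actions match $\omega_t$, and in that case $u$ is set to $t$. The expert plays a fixed action throughout.
2. *Lesson.* At every later step, the system shows $(\tau_{u+1},i)$ with a fresh uniform $i\in[k]$. The expert plays $\omega_{u+1}(i)$.

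The memory stores the phase, $\ell$, $u$ and the actions taken so far in the current exam.

A fixed answer sheet passes against a uniform key with probability at most

$$A^{-k/9}.\tag{3}$$

Indeed, for $A\le3$, Hoeffding's inequality gives $e^{-k/8}$. For $A\ge4$, a union bound gives $2^kA^{-3k/4}\le A^{-k/4}$.

**The class.** For $0\le j<M$, let

$$\mathcal T_j=\{1,\dots,j\}\cup\{\text{the least multiple of }2^\ell\text{ exceeding }j\;:\;0\le\ell<D\}.$$

These sets increase with $j$, and $\mathcal T_{M-1}=[M]$. At any position $u\le j$, the topic shown belongs to $\mathcal T_j$. This is because the topic has the form $u+2^\ell$ with $2^\ell$ dividing $u$.

For $v=(v_t)_{t\in[M]}$ with $v_t\in(\mathcal A\cup\{\bot\})^k$, define the test

$$g_v((\tau,i),a)=\mathbb 1\{\tau=\tau_t\text{ and }a=v_t(i)\text{ for some }t\}.$$

Let $\mathcal G_j$ consist of all $g_v$ with $v_t=\omega_t$ for $t\le j$ and $v_t=\bot^k$ for $t\notin\mathcal T_j$. Set $\mathcal Q=\{Q_g:g\in\bigcup_{j<M}\mathcal G_j\}$. Order this class first by the least $j$ with $g\in\mathcal G_j$, and then lexicographically by $v$.

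The true test is $g_\omega\in\mathcal G_{M-1}$, with rewards from Lemma B.1. We mask the system using Lemma B.2 with $\zeta=1/H$.

We have $|\mathcal Q|\le M(A+1)^{kD}$, which gives i). Claim ii) follows from the sizes of $\mathcal O$, $Z$ and the memory. The exams have total discounted weight $1-\gamma^{kD}\le\alpha$, and during the lesson the expert maximizes $g_\omega$. Hence (1) gives iii).

**Lemma C.1** (Slow progress). *An oracle learner whose total cost is $n'<M/2$ passes an exam on topic $M/2$ with probability $o(1)$.*

**Proof.** Number the learner's samples and oracle calls $j=1,2,\dots$. Consider an *ideal* process that differs from the real one in two ways at operation $j$:

- an exam completed on a topic $t\ge j$ is marked as failed;
- the oracle searches only $\mathcal G_0\cup\dots\cup\mathcal G_{j-1}$.

Stop either process when the budget is spent. Let $\mathcal I_j$ consist of the keys of the topics $t\le j$, the tokens of the topics in $\mathcal T_j$, the pad, and all random seeds of the learner and the transitions.

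We claim that, in the ideal process, the first $j$ operations and their responses are determined by $\mathcal I_j$, and every position visited during them is at most $j-1$. By induction, operation $j$ is determined by $\mathcal I_{j-1}$. There are three cases.

- A new state has position at most $j-1$, since only topics below $j$ can be passed. Grading and the next token use only $\mathcal I_{j-1}$.
- An expert label uses at most the key $\omega_{u+1}$, where $u+1\le j$.
- The restricted oracle, including its order, uses only $\mathcal I_{j-1}$.

This proves the claim.

Run both processes with the same randomness. They can first differ at operation $j$ only in the following two ways.

*(a) The operation completes an exam on a topic $t\ge j$ with passing answers.* The topic and the answers are determined by $\mathcal I_{j-1}$, while $\omega_t$ is independent of it. By (3), this has probability at most $A^{-k/9}\le e^{-D}$.

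*(b) An oracle call names a state carrying a token $\tau_t$ with $t\notin\mathcal T_{j-1}$.* Given $\mathcal I_{j-1}$, this has probability at most $M/(M^3-M)$ per named state.

If (b) does not occur, the oracle answers agree. Indeed, any test in $\mathcal G_{j'}$ with $j'\ge j$ agrees on the named states with a test in $\mathcal G_{j-1}$, obtained by replacing $v_t$ with $\bot^k$ outside $\mathcal T_{j-1}$. So the first maximizer of any objective lies in $\mathcal G_0\cup\dots\cup\mathcal G_{j-1}$.

The processes thus differ with probability at most $M\big(e^{-D}+1/(M^2-1)\big)=o(1)$. In the ideal process, topic $M/2$ is never passed. ∎

**The output rarely passes the first exam.** Let $\pi$ be the output, and let $q$ be the probability that the reactive policy $\bar\pi$ passes the first exam, which is on topic $M/2$.

Extend the learner so that it sits this exam after training. At each prompt $o$, it runs its program on $(o,z,y)$ with fresh uniform $(z,y)$ and plays the resulting action. This simulates $\bar\pi$, and the total cost is at most $(k+1)(n+1)$. By (2) and Lemma C.1, $\mathbb E q=o(1)$.

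**Failing an exam is costly.** Call a topic *mastered* if $\bar\pi$ matches its key with probability above $7/8$, averaged over its $k$ prompts. By Hoeffding's inequality, $\bar\pi$ fails an exam on some mastered topic with probability at most $De^{-k/32}$.

Suppose at least one exam is failed, and let the last failure be on topic $u_0+2^\ell$. All later exams are passed, so the final position is $u_0+2^\ell-1$. The lesson is therefore on that failed topic.

Consequently, the lesson is on an unmastered topic with probability at least $1-q-De^{-k/32}$. On such a topic, each lesson step contributes at least $1/8$ in expectation to the bracket in $\mathrm{Gap}$. Other lesson steps contribute at least $0$, and exam steps contribute at least $-1$. Hence

$$\mathrm{Gap}(\bar\pi,g_\omega)\ge\frac14\Big[\frac{1-\alpha}8\big(1-q-De^{-k/32}\big)-\alpha\Big].$$

**Putting everything together.** The class does not depend on the pad, so Lemma B.2 applies even when the program calls the oracle. Together with (1), it gives

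$$\mathbb E[J^{\pi_E}-J^\pi]\ge\frac14\Big(\frac{0.99}8-0.01\Big)-o(1)>\frac1{40}$$

for large $H$. This is an average over keys, tokens and pad, so some fixed choice satisfies the bound. ∎

### C.2 Proof of Theorem 3.2 (Oracle Upper Bound)

Let $N=|\mathcal Q|$, or the known upper bound on it. Let $\varepsilon_0=\varepsilon/13$ and $H_0=\lceil H\log(H/\varepsilon_0)\rceil$. Set

$$L=\Big\lceil\sqrt{H_0/\log A}\Big\rceil,\quad B=\lceil H_0/L\rceil,\quad K=\Big\lceil\frac{H^2\log A}{\varepsilon_0^2}\Big\rceil,\quad R=\Big\lceil\frac{2B^2H^2\log N}{\varepsilon_0^2}\Big\rceil,$$

$$\theta=\frac{\varepsilon_0}{H(KT)^BA^L},\qquad m=\Big\lceil\frac1\theta\log\frac{2R^BN^2}{\varepsilon_0}\Big\rceil,\qquad K'=\Big\lceil\frac{(KT)^2}{\varepsilon_0}\Big\rceil,$$

and take $\eta$ from (F2). Note that $\gamma^T\le\varepsilon_0/H$ and $\theta\le\varepsilon_0^2/(2H^2)$.

**The policy $\pi_w$ is nearly greedy.** Fix $x$. Let $q(a)=\mathbb E_{Q\sim w}Q(x,a)$, let $\hat q$ be the mean of $K$ draws, and let $\hat a$ maximize $\hat q$. By Jensen's inequality and the sub-Gaussian maximal inequality,

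$$\mathbb E q(\hat a)\ge\mathbb E\max_a\hat q(a)-\mathbb E\max_a(\hat q-q)(a)\ge\max_a q(a)-H\sqrt{\log A/(2K)} .$$

Therefore, for every $w$,

$$\mathbb E_{Q\sim w}\,\mathcal L(\pi_w,Q)\le\varepsilon_0 .\tag{4}$$

**A good event.** The recursion has at most $2R^B$ nodes. We require the following.

- At an internal node, any two functions in $\mathcal Q$ that agree on $\mathcal S'$ also agree along a fresh rollout of step 2 with probability at least $1-\theta$.
- At a leaf, $|f(Q)-\mathcal L(\pi_w,Q)|\le2\varepsilon_0$ for all $Q\in\mathcal Q$.

Conditionally on the past, the first requirement fails with probability at most $N^2e^{-\theta m}$, by a union bound over pairs. The second has the same bound, by Hoeffding's inequality and the truncation bias $H\gamma^T\le\varepsilon_0$. So both hold at all nodes with probability at least $1-\varepsilon_0$. We work on this event.

**Controlling the distribution shift.** Fix a root-to-leaf path with arguments $(w^j,\mathcal S^j)_{j=0}^B$, and let $\pi=\pi_{w^B}$. Let $\Delta_j$ be the largest probability under $\pi$ that two functions agreeing on $\mathcal S^j$ disagree at one of $x_0,\dots,x_{jL-1}$. Then $\Delta_0=0$. We claim that

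$$\Delta_{j+1}\le KT\Delta_j+A^L\theta .\tag{5}$$

The sampler in step 3 couples $Q\sim w^j$ with $Q'\sim w^B$ so that they agree on $\mathcal S^j$. Using $K$ coupled pairs gives

$$\mathrm{TV}\big(\pi(\cdot\mid x),\pi_{w^j}(\cdot\mid x)\big)\le K\,\mathbb P[Q(x,\cdot)\ne Q'(x,\cdot)].$$

Consider the hybrid policy that follows $\pi_{w^j}$ for $jL$ actions and $\pi$ afterwards. By (F1), its trajectory law is within $KT\Delta_j$ of that of $\pi$. Its law on $(x_0,\dots,x_{(j+1)L-1})$ is at most $A^L$ times the law sampled in step 2. The good event now gives (5).

Iterating (5) yields $\Delta_B\le(KT)^BA^L\theta=\varepsilon_0/H$.

**Controlling the regret.** For a node with arguments $(w,\mathcal S)$ that returns $f$, define

$$\Psi=\mathbb E_{Q\sim w}\max\{f(Q'):Q'\in\mathcal Q,\ Q'|_{\mathcal S}=Q|_{\mathcal S}\}.$$

At a leaf, any such $Q'$ satisfies

$$f(Q')\le\mathcal L(\pi,Q')+2\varepsilon_0\le\mathcal L(\pi,Q)+2H(\Delta_B+\gamma^T)+2\varepsilon_0 .$$

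By (4), $\Psi\le7\varepsilon_0$ at every leaf.

At an internal node, partition $\mathcal Q$ into *cells* by restriction to $\mathcal S$, and into *subcells* by restriction to $\mathcal S'$. For a subcell $C'$, let

$$G_\ell(C')=\max_{Q\in C'}\sum_{i\le\ell}f_i(Q).$$

The increment $G_\ell(C')-G_{\ell-1}(C')$ lies in $[-H,H]$ and is at most $\max_{Q\in C'}f_\ell(Q)$.

The cell has the same law under $w_\ell$ as under $w$. Given the cell $C$, fact (F3) shows that the subcell $C'\subseteq C$ has probability proportional to $e^{\eta G_{\ell-1}(C')}$. This is exponential weights with the increments as gains. By (F2),

$$\max_{Q\in C}\sum_{\ell\le R}f_\ell(Q)\le\sum_{\ell\le R}\mathbb E_{w_\ell}\Big[\max_{Q\in C'}f_\ell(Q)\,\Big|\,C\Big]+H\sqrt{2R\log N}.$$

Average over $C$ and divide by $R$. The node's $\Psi$ exceeds the mean of its children's by at most $\varepsilon_0/B$.

At the root, $\mathcal S=\emptyset$, so the returned function satisfies $\max_Qf(Q)\le8\varepsilon_0$. This function is the mean of the leaf estimates. Taking $Q=Q^{\pi_E}$ and using (1), the mean suboptimality of the leaf policies is at most $10\varepsilon_0$.

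**The output.** In its first $T$ steps, $\pi_{\hat w}$ draws $KT$ indices from $[K']$. They are distinct with probability at least $1-\varepsilon_0$. In that case, averaged over $\hat w$, the functions it uses are independent draws from the leaf's $w$. Thus

$$\mathbb EJ^{\pi_{\hat w}}\ge J^{\pi_w}-\varepsilon_0-\gamma^T .$$

Adding the probability that the good event fails, the expected suboptimality is at most $13\varepsilon_0=\varepsilon$.

**The cost.** Training visits at most $V=2R^BmT$ states. Each action needs at most $K$ draws, and the output needs $K'$ more. Each draw uses at most $B$ oracle calls, each naming at most $V$ states. So the cost is $O((VK+K')BV)$.

Let $P=H\log N/\varepsilon$. Each of $K,K',R,T,B$ is polynomial in $P$, so the logarithm of the cost is $O(L\log A+B\log P)$. Both $L\log A$ and $B$ are $O(\sqrt{H_0\log A})$, and $H_0=O(H\log P)$. The stated bound follows. ∎

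## D Proofs from Section 4

### D.1 Proof of Theorem 4.1 (Sample Lower Bound)

The prompts are $[k]$, so the reactive policies form the set $\Theta=\Delta(\mathcal A)^k$. We use the norm $\|u\|^2=\frac1k\sum_{i,a}u(i,a)^2$, in which $\Theta$ has diameter at most $\sqrt2$. In this proof, $\eta=1/300$ and $T=8n+8$.

**A hidden path.** There is a code $\mathcal C\subseteq\mathcal A^{k/2}$ with $|\mathcal C|\ge A^{k/8}\ge256n^2$ in which distinct words agree on at most a $7/8$ fraction of positions. It can be built greedily, because a Hamming ball of relative radius $1/8$ has at most $2^{0.55k/2}A^{k/16}\le A^{3k/8}$ words.

Draw $c_0,\dots,c_{T+1}$ uniformly without replacement from $\mathcal C$. Assign even-indexed words to the first half of the prompts and odd-indexed words to the second half. For $0\le t\le T$, let $v_t\in\Theta$ play $c_t$ and $c_{t+1}$ on their respective halves.

Define $\Gamma:[0,T/2]\to\Theta$ by $\Gamma(t/2)=v_t$ and linear interpolation. Consecutive vertices differ on only one half, so $\Gamma$ is $2$-Lipschitz.

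Let $\lambda_t(u)$ be the mean of $u(i,c_t(i))$ over the half assigned to $c_t$. By Cauchy–Schwarz, $|\lambda_t(u)|\le\sqrt2\|u\|$. On *segment* $t$, meaning $\sigma\in[(t-1)/2,t/2]$, we have $\lambda_t(\Gamma(\sigma))=1$. For $s\notin\{t-1,t\}$, we have $\lambda_t(v_s)\le7/8$. Therefore

$$\mathrm{dist}\big(\Gamma(\sigma),\ \mathrm{conv}\{\Gamma(\sigma'):|\sigma'-\sigma|\ge1\}\big)\ge\frac1{8\sqrt2}>26\eta .\tag{6}$$

Write $\rho(p,\sigma)=\|p-\Gamma(\sigma)\|/\eta$. Call $\sigma$ *admissible* for $p$ if $\rho(p,\sigma)\le10$, and call $\sigma+3-\rho(p,\sigma)$ its *score*. Let $\varphi(p)$ be the maximum of $0$ and all admissible scores. Define

$$F(p)=\Gamma(\min\{\varphi(p),T/2\}).$$

**Lemma D.1** (No fixed point before the end). *Let $\sigma^\star$ minimize $\rho(p,\cdot)$, with minimum $\rho^\star$. Suppose that $\rho^\star>11$ or $\sigma^\star\le T/2-1$. Then $p$ is at distance at least $\eta/2$ from $\mathrm{conv}\{F(p'):\|p'-p\|\le\eta^2/4\}$.*

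**Proof.** For such a $p'$, the functions $\rho(p',\cdot)$ and $\rho(p,\cdot)$ differ by at most $\eta/4<1/2$. If $\sigma$ is admissible for $p'$, then $\rho^\star\le\rho(p,\sigma)\le10.5$. Hence $\|\Gamma(\sigma)-\Gamma(\sigma^\star)\|\le21\eta$, and (6) gives $|\sigma-\sigma^\star|<1$.

*Case 1: $\rho^\star\le1$.* Here $\sigma^\star$ is admissible for every $p'$, and $\varphi(p')\ge\sigma^\star+1$. Since $T/2\ge\sigma^\star+1$, inequality (6) shows that the distance is at least $25\eta$.

*Case 2: $1<\rho^\star\le7$.* Here $\sigma^\star$ is admissible for every $p'$, with score at least $\sigma^\star-4.5$. An inadmissible $\sigma$ with $|\sigma-\sigma^\star|\le1$ has score below $\sigma^\star-6$. So $\varphi(p')$ is the maximum of $0$ and the scores over the fixed interval $|\sigma-\sigma^\star|\le1$.

It follows that $|\varphi(p')-\varphi(p)|\le\eta/4$ and $\|F(p')-F(p)\|\le\eta/2$. The point $F(p)$ lies on the path, which is more than $\eta$ from $p$. The distance is therefore at least $\eta/2$.

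*Case 3: $\rho^\star>7$.* Every admissible score is below $\sigma^\star+1+3-6.5$, so $\varphi(p')\le\max\{0,\sigma^\star-1\}$. If $\sigma^\star\le1$ or $\rho^\star>11$, then every $F(p')$ equals $\Gamma(0)$, which is more than $7\eta$ from $p$. Otherwise, (6) gives distance at least $26\eta-11\eta$. ∎

**The system.** Let $m=\lceil320/\eta^5\rceil$ and $C=20m/\eta$.

For the first $km$ steps, the system cycles through the prompts and records the actions, while the expert plays a fixed action $a_0$. Let $\hat p\in\Theta$ be the resulting empirical action frequencies.

At each later step, the system draws a uniform prompt $i$ and an action from $F(\hat p)(i,\cdot)$. It stores this action in its memory as the expert's action. The expert is thus a deterministic function of the state.

**Lemma D.2** (The end is not found). *With probability at least $3/4$, the averaged output $\bar\pi$ satisfies the hypothesis of Lemma D.1.*

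**Proof.** Each sample evaluates $F$ at no more than one point. In an ideal process, let sample $j$ use the version of $F$ in which only $\sigma\le4j-3$ may be admissible. This version depends only on $\Gamma$ restricted to $[0,4j]$, and hence only on $c_0,\dots,c_{8j+1}$.

By induction, the point $p_j$ evaluated by sample $j$ is determined by $c_0,\dots,c_{8j-7}$, the pad and the random seeds. The same holds for $p_{n+1}:=\bar\pi$.

Call $p_j$ *lucky* if $\rho(p_j,\sigma)\le11$ for some $\sigma>4j-3$. Such a $\sigma$ lies in a segment $t\ge8j-5$, and then

$$\lambda_t(p_j)\ge1-11\sqrt2\,\eta>15/16 .$$

On each half, at most one codeword can receive mean probability above $15/16$, since the mean probabilities of two codewords sum to at most $15/8$. Given the earlier words, $c_t$ is uniform on at least $|\mathcal C|-T-2$ codewords. So some point is lucky with probability at most

$$\frac{(n+1)T}{|\mathcal C|-T-2}\le\frac{32n^2}{238n^2}<\frac14 .$$

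If no point is lucky, the real and ideal processes coincide. In that case $\bar\pi$ has $\rho^\star>11$ or $\sigma^\star\le4n+1\le T/2-1$. ∎

**From displacement to suboptimality.** Let $p$ satisfy the hypothesis of Lemma D.1, and run it in the system. Then $\mathbb E\|\hat p-p\|^2\le1/m$. By Markov's inequality, $\|\hat p-p\|>\eta^2/4$ with probability at most $\eta/20$. Lemma D.1 gives

$$\|\mathbb EF(\hat p)-p\|\ge(1-\eta/20)\,\eta/2-\sqrt2\,\eta/20\ge0.42\,\eta .$$

For every test $g$, we have $\mathrm{Gap}(p,g)=\frac1{4k}\sum_{i,a}u(i,a)g(i,a)$, where

$$u(i,a)=\gamma^{km}\big(\mathbb EF(\hat p)-p\big)(i,a)+\beta_i\big(\mathbb 1\{a=a_0\}-p(i,a)\big).$$

Here $\beta_i$ is $k$ times the discounted weight of prompt $i$ in the first phase. Both $\beta_i$ and $1-\gamma^{km}$ are at most $km/H\le\eta/20$. Consequently,

$$\|u\|\ge\eta/3\qquad\text{and}\qquad\sum_au(i,a)^2\le4\ \text{ for all }i.\tag{7}$$

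**The class.** Split $[k]$ into $b$ equal blocks. Embed $[k]\times\mathcal A$ in a field of characteristic two with at most $2kA$ elements. Independently for each block, draw a uniform polynomial of degree at most three. On that block, let $g(i,a)=\pm1$ according to the first bit of the polynomial's value at $(i,a)$.

Within a block, these signs are uniform and four-wise independent. Their joint law is invariant under negation, because adding a suitable constant flips all of them. Let $\mathcal Q$ consist of all the resulting $Q_g$, so that $|\mathcal Q|\le(2kA)^{4b}$. Draw the true test $g$ as described, with rewards from Lemma B.1.

For a block $I$, let

$$Y_I=\sum_{i\in I,\,a}u(i,a)g(i,a),\qquad s_I^2=\sum_{i\in I,\,a}u(i,a)^2 .$$

Four-wise independence gives $\mathbb EY_I^2=s_I^2$ and $\mathbb EY_I^4\le3s_I^4$. By the Paley–Zygmund inequality and symmetry,

$$\mathbb P[Y_I\ge s_I/2]\ge\frac12\cdot\frac{(3/4)^2}{3}>\frac1{11}.$$

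By (7), $\sum_Is_I^2\ge k\eta^2/9$ and $s_I\le2\sqrt{k/b}$. Hence $\sum_Is_I\ge\eta^2\sqrt{kb}/18$. The blocks are independent, so

$$\mathbb P_g\Big[\mathrm{Gap}(p,g)\ge\frac{\eta^2}{144}\sqrt{b/k}\Big]\ge11^{-b}.\tag{8}$$

**Putting everything together.** Set $c=\eta^2/288$, and mask the system with $\zeta=c\sqrt{b/k}\le1/4$. The events of Lemmas B.2 and D.2 hold together with probability at least $1/2$.

The true test affects only the unobserved rewards. It is therefore independent of the path, the pad and the learner's output. Applying (8) conditionally with $p=\bar\pi$, and then (1), gives

$$\mathbb P\Big[J^{\pi_E}-J^{\pi_{\rm out}}\ge c\sqrt{b/k}\Big]\ge\tfrac12\,11^{-b}.$$

Some fixed path, pad and test satisfy this bound. ∎

### D.2 Proof of Proposition 4.1 (Sample Upper Bound)

Let $N=|\mathcal Q|$, $\varepsilon_0=\varepsilon/5$, $T=\lceil H\log(H/\varepsilon_0)\rceil$ and $K=\lceil H^2\log A/\varepsilon_0^2\rceil$.

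**A good policy exists.** The map $w\mapsto\mathcal L(\pi_w,Q)$ is continuous. By Kakutani's fixed-point theorem, some $w^\star\in\Delta(\mathcal Q)$ is supported on the maximizers of $\mathcal L(\pi_{w^\star},\cdot)$. Inequality (4) then gives $\max_Q\mathcal L(\pi_{w^\star},Q)\le\varepsilon_0$.

**Controlling the estimation error.** Collect $m$ expert-labeled rollouts of length $T$ with uniform actions. Let $\widehat{\mathcal L}(\pi,Q)$ be the empirical mean of

$$\Big(A^T\prod_{h<T}\pi_h(a_h\mid x_h)\Big)(1-\gamma)\sum_{h<T}\gamma^h\big[Q(x_h,a^E_h)-Q(x_h,a_h)\big].$$

Each term is at most $HA^T$ in absolute value, and its expectation is within $\varepsilon_0$ of $\mathcal L(\pi,Q)$.

Over $T$ steps, every $\pi_w$ is a mixture of the same $N^{KT}$ deterministic nonstationary policies, one for each list of functions it might draw. The estimator and its expectation are both linear in the mixture. So a union bound over $N^{KT+1}$ pairs controls all $w$ and $Q$ at once.

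By Hoeffding's inequality, taking

$$m=O\big(A^{2T}H^2\varepsilon_0^{-2}KT\log(N/\delta)\big)$$

ensures $\sup_{w,Q}|\widehat{\mathcal L}(\pi_w,Q)-\mathcal L(\pi_w,Q)|\le2\varepsilon_0$ with probability at least $1-\delta$.

Output a policy $\pi_w$ that minimizes $\max_Q\widehat{\mathcal L}(\pi_w,Q)$. By (1) and comparison with $w^\star$, its suboptimality is at most $5\varepsilon_0=\varepsilon$. The number of samples is $O(mT)=A^{O(H\log(H/\varepsilon))}\log(N/\delta)$. ∎
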